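# SPECIAL FUNCTIONS AND VANISHING RELATIVE ERROR FOR TAIL PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Monte Carlo estimate of a tail probability

$$\theta=\int_A f(x)\,dx \tag{1}$$

is usually judged by its coefficient of variation, $cv$. It is said to have vanishing relative error if $cv\to0$ as the region $A$ recedes ([12]). Iyengar [10] obtained this behavior for normal, gamma and $t$ tails. He suggested that it is widespread, and that it is cheap because the sampler is found by differentiating $f$. He also asserted it for normal probabilities of convex cones, and noted that his Mills' ratio for convex sets can be expanded term by term. Vanishing relative error has since been proved for normal orthants ([4]), and related samplers for smooth boundaries appear in [13] and [18]. For sums of Weibull variables, the error rate of the estimator in [2] was found and improved in [1].

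In this paper we ask how far such results can be pushed by any formula. A formula takes the threshold $a$, the parameters of the problem and some uniform variates as inputs, and works in exact real arithmetic. Elementary functions, the normal distribution function, differentiation, optimization and root finding are free. The formula may also make $n$ *calls* to other special functions of one variable, such as $\Gamma$. These are arbitrary, subject to a tameness condition stated in Section 2. With the parameters held fixed and $a\to\infty$, we prove the following.

* For the standard normal probability of $\{x_1\ge a+|x_2|^\beta\}$, $\beta>1$, the best order of $cv$ with $n$ calls is exactly $a^{-2n/\beta}$. With no calls, $cv$ does not tend to zero.
* For the tail of a sum of two or more independent Weibull variables with shape $\beta<1$, the best order is exactly $a^{-(n+1)(1-\beta)}$.
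* For a two-parameter family of translated convex cones in $R^3$, no formula has $cv\to0$, however many calls it makes.

For each formula, the first two lower bounds hold for all but finitely many $\beta$, and the third holds for almost all parameter values. None of them assumes unbiasedness.

The lower bounds for importance sampling in [3], [5] and [10] concern a given sampling density or a restricted family of them. We know of no earlier lower bound on the rate of vanishing that covers all estimators of the kind above. Our proof adapts the counting of derivatives used by Hilbert and Ostrowski to show that certain functions are not superpositions of functions of one variable ([16]). The new step is to transfer that count from a random approximation to the coefficients of an asymptotic expansion, where it turns out to be sharp.

We define formulas in Section 2. The general bound and its application to univariate tails are in Section 3, and normal probabilities of convex sets are in Section 4. The longer proofs are deferred to Section 5.

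## 2 Notation and Preliminaries

The probability $\theta=\theta(a,\xi)$ depends on a threshold $a$ and on a parameter $\xi$ in an open box $\Xi\subset R^d$, possibly unbounded. For any estimator, biased or not, put

$$cv^2(\hat\theta)=E\left(\hat\theta/\theta-1\right)^2. \tag{2}$$

We write $\phi_p$ for the standard normal density on $R^p$ and $\Phi$ for the univariate distribution function. The letter $C$ denotes constants that do not depend on $a$.

A *structure* is a class of subsets of the spaces $R^k$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. A function belongs to it if its graph does. Its functions are closed under composition, definition by cases, differentiation, limits, inversion and optimization. The structure is *o-minimal* if its subsets of the line are finite unions of points and intervals ([7]).

We say that a function has *closed form* if it belongs to the Pfaffian closure of the real field ([17]). This o-minimal structure contains all real constants, $\exp$, $\log$, $x^y$, the trigonometric functions on bounded intervals, $\Phi$ and $\Phi^{-1}$.

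Next, fix any o-minimal structure that contains the closed-form functions, $\Gamma$ on $(0,\infty)$, and the restrictions of analytic functions to compact boxes. One exists by [8] and [17]. Call its members *tame*, and call a tame function of one variable a *special function*. Some condition of this kind is needed, since Kolmogorov's superposition theorem builds every continuous function on a cube from addition and continuous functions of one variable.

We use the following standard facts from [7]. A tame function has a limit in $[-\infty,\infty]$ as $a\to\infty$, and the limit is tame in the other variables. For each $m$, a tame function is $C^m$ on the cells of a finite decomposition. A tame set with empty interior is null, and it is finite if it lies in $R$. If such a set lies in a product space, its sections also have empty interior, except over a tame set with empty interior.

A *formula with $n$ calls* is an estimator

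$$\hat\theta=F_{n+1}(a,\xi,U,y_1,\dots,y_n),\qquad y_j=\psi_j\big(F_j(a,\xi,U,y_1,\dots,y_{j-1})\big). \tag{3}$$

Here $U$ is uniform on a cube of any fixed dimension, the $F_j$ have closed form, and the $\psi_j$ are special functions. The model is in the spirit of Devroye's one-line generators ([6]). It allows nearest-point calculations, control variates and pilot runs of fixed length. When $d=1$, a call may return any number precomputed from $\xi$, by quadrature or otherwise, provided that it depends tamely on $\xi$.

For a finite list $w$ of real functions on a common set, let $\dim w$ be the dimension of the Zariski closure of its range. Equivalently, it is the largest number of the functions that satisfy no nonzero polynomial identity. This dimension is subadditive. It does not increase when we adjoin polynomials in $w$, substitute for the arguments, or take finite limits as $a\to\infty$. For analytic functions on a connected open set, it is the transcendence degree of the field they generate over $R$, and it is the same on every open subset.

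For a finite list $c$ of such analytic functions, let $\tau_m(c)$ be the dimension of the list of their partial derivatives of orders $0,\dots,m$, and put

$$\operatorname{rank}(c)=\liminf_{m\to\infty}\frac{\tau_m(c)}{m}. \tag{4}$$

In one variable this is the differential transcendence degree ([11]). In several variables it can be infinite.

We need two lemmas. The first follows from work of Lion and Speissegger ([15]). The second is an extension of Hölder's theorem on $\Gamma$, of a known type ([9]). Both are proved in the appendix.

**Lemma 1:** *If $F$ has closed form and is analytic on a connected open set, then $\tau_m(F)$ is bounded in $m$.*

**Lemma 2:** *The functions $(d/ds)^i\log\Gamma(1+ks)$, for integers $i,k\ge1$, are algebraically independent over the rational functions of $s$.*

Suppose that each of $c_1,\dots,c_r$ is a nonzero rational function times a product of integer powers of the $\Gamma(1+ks)$, and that the $r$ vectors of exponents are linearly independent. By Lemma 2, the derivatives of orders $1,\dots,m$ of the $\log|c_j|$ are algebraically independent. Hence

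$$\tau_m(c_1,\dots,c_r)\ge rm. \tag{5}$$

## 3 The Univariate Case

The gamma tail of [10] shows what a call can buy. With $T$ standard exponential and $\beta>0$,

$$\theta=\int_a^\infty\frac{x^\beta e^{-x}}{\Gamma(1+\beta)}\,dx=\frac{a^\beta e^{-a}}{\Gamma(1+\beta)}\,E\left(1+\frac Ta\right)^\beta. \tag{6}$$

Subtract from $(1+T/a)^\beta$ its Taylor polynomial of degree $N-1$, and add back the mean of that polynomial, which is elementary. The resulting formula makes one call and has $cv=O(a^{-N})$. Every power is available because all coefficients in the expansion of $\theta$ involve the same value of $\Gamma$.

More generally, suppose that for each $\xi\in\Xi$,

$$\frac{\theta(a,\xi)}{B(a,\xi)}=\sum_{j=0}^Jc_j(\xi)\,a^{-\lambda_j(\xi)}+o\big(a^{-\lambda(\xi)}\big)\quad\text{as }a\to\infty. \tag{7}$$

We assume that $B>0$ has closed form, that the $c_j$ are analytic and tame, and that $c_0>0$. The $\lambda_j$ are distinct affine functions, with $\lambda_0=0$ and $\lambda_j>0$ on $\Xi$ for $j\ge1$. The function $\lambda\ge0$ is also affine. Call $c_j$ *visible* if $\lambda_j\le\lambda$ throughout $\Xi$.

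**Proposition 1:** *Suppose that the visible coefficients in (7) have rank greater than $n$, and let $\hat\theta$ be a formula with $n$ calls. For all $\xi$ outside a null set, which is finite if $d=1$,*

$$\lim_{a\to\infty}a^{\lambda(\xi)}\,\big|\hat\theta/\theta-1\big|\in(0,\infty]\quad\text{almost surely}, \tag{8}$$

*and therefore*

$$\liminf_{a\to\infty}a^{\lambda(\xi)}\,cv(\hat\theta)>0. \tag{9}$$

The proof is in the appendix. The exceptional set cannot be dropped, since a formula may store the coefficients for finitely many $\xi$ as constants. In (6), taking $B=a^\beta e^{-a}$ and $\lambda=0$ shows that the one call is necessary for $cv\to0$.

The bound (9) extends to programs with loops, such as rejection sampling. Consider a program whose steps are closed-form operations, uniform draws and calls. Suppose that it never makes more than $n$ calls, and that for each $\xi$ its expected number of steps is bounded as $a\to\infty$. Stopping it after $L$ steps, with output $0$ if it has not finished, gives a formula with $n$ calls. (Different branches may call different functions, but finitely many special functions can be moved to disjoint intervals and regarded as one.)

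Fix $\xi$ outside the exceptional sets for $L=1,2,\dots$, and choose $L$ so that the program finishes with probability at least $3/4$ for all large $a$. By (8), there is a $\delta>0$ such that the stopped program has relative error above $\delta a^{-\lambda}$ with probability at least $3/4$ for all large $a$. The original program then has such an error with probability at least $1/2$, which gives (9). The exceptional set is again null, and it is countable if $d=1$.

We now treat a tail in which each order costs a new call. Let $X_1,\dots,X_p$ be independent, with $p\ge2$ and $P(X_i>x)=G(x)=\exp(-x^\beta)$. Let $\theta=P(X_1+\dots+X_p>a)$ and $\xi=\beta\in(0,1)$.

**Proposition 2:** *Let $n\ge0$. Every formula with $n$ calls has $\liminf a^{(n+1)(1-\beta)}cv>0$ for all but finitely many $\beta\in(0,1)$. The unbiased formula (13) makes $n$ calls and has $cv=O(a^{-(n+1)(1-\beta)})$ for every such $\beta$.*

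To prove this, put $S=X_1+\dots+X_{p-1}$ and $Y=\max(X_1,\dots,X_{p-1},a-S)$. The identity of Asmussen and Kroese ([2]), obtained by taking $X_p$ to be the largest summand, is

$$\theta=B\,E(W),\qquad B=pG(a),\qquad W=\exp(a^\beta-Y^\beta). \tag{10}$$

Let $e_0=1$, and for $k\ge1$ let

$$e_k(a)=\frac{(-1)^kG^{(k)}(a)}{k!\,G(a)}=\sum_{j=1}^kd_{kj}(\beta)\,a^{j\beta-k}. \tag{11}$$

The $d_{kj}$ are polynomials, and $d_{kk}=\beta^k/k!$. The variables $T_i=X_i^\beta$ are standard exponential. We show in the appendix that for $a\ge2$,

$$\Big|W-\sum_{k=0}^ne_k(a)S^k\Big|\le C\,(Sa^{\beta-1})^{n+1}\exp\Big(\beta\sum_{i<p}T_i\Big). \tag{12}$$

For $k\ge1$, the moment $\mu_k=E(S^k)$ equals $(p-1)\Gamma(1+k/\beta)$ plus a polynomial in the $\Gamma(1+j/\beta)$ with $j<k$.

Take expectations in (12), with $n+1$ in place of $n$. This gives (7) with $\lambda=(n+1)(1-\beta)$, and the coefficients $\beta^k\mu_k/k!$ for $1\le k\le n+1$ are visible. Put $s=1/\beta$. The field generated by $\beta$ and the derivatives of these coefficients up to order $m$ contains the $s$-derivatives up to order $m$ of $\Gamma(1+ks)$, $1\le k\le n+1$. By (5), $\tau_m\ge(n+1)m-1$, so Proposition 1 gives the lower bound.

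For the upper bound we use control variates, as in [1]. Draw $T_1,\dots,T_{p-1}$ independently from the density $(1+t)^{-2}$ on $t>0$, compute $S$ and $W$ from $X_i=T_i^{1/\beta}$, and set

$$\hat\theta=B\left[\sum_{k=0}^n\mu_ke_k(a)+\Big(W-\sum_{k=0}^ne_k(a)S^k\Big)\prod_{i<p}e^{-T_i}(1+T_i)^2\right]. \tag{13}$$

This is unbiased, and its calls are $\Gamma(1+k/\beta)$ for $1\le k\le n$. By (12), the random term in brackets is bounded by $Ca^{-(n+1)(1-\beta)}$. Since $\theta/B\to1$, the proposition follows.

## 4 The Multivariate Case

Let $Z$ be standard normal in $R^p$ and let $A$ be closed and convex. The Mills' ratio of [10] is $\theta=P(Z\in A)$ divided by the density at the point of $A$ nearest the origin. We apply Proposition 1 to its expansion. Throughout this section, $\beta>1$ and $s=1/\beta$. It makes no difference whether a formula receives $\beta$ or $s$.

**Proposition 3:** *Let $A=\{x\in R^2:x_1\ge a+|x_2|^\beta\}$ and $n\ge0$. Every formula with $n$ calls has $\liminf a^{2n/\beta}cv>0$ for all but finitely many $\beta>1$. The unbiased formula (17) makes $n$ calls and has $cv=O(a^{-2n/\beta})$ for every $\beta>1$.*

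The nearest point is $(a,0)$. The substitution $x_1=a+t/a$, $x_2=\pm v(t/a)^s$ gives

$$\theta=B\,E\big(T^se^{-Q}\big),\qquad B=\frac{e^{-a^2/2}}{\pi a^{1+s}},\qquad Q=\frac{(T/a)^2+V^2(T/a)^{2s}}2, \tag{14}$$

where $T$ is standard exponential and $V$ is an independent uniform variate on $(0,1)$. Let $P_n(q)=\sum_{i<n}(-q)^i/i!$, with $P_0=0$. For $a\ge1$ we have $0\le Q\le a^{-2s}(1+T^2)$, so

$$T^s\,\big|e^{-Q}-P_n(Q)\big|\le a^{-2ns}(1+T^2)^{n+1}. \tag{15}$$

Integrating term by term,

$$M_n=E\big(T^sP_n(Q)\big)=\sum_{j+k<n}\Big(-\frac12\Big)^{j+k}\,\frac{\Gamma(1+2j+(2k+1)s)}{j!\,k!\,(2k+1)}\,a^{-2j-2ks}. \tag{16}$$

By (15), $\theta/B=M_{n+1}+o(a^{-2ns})$. This is (7) with $\xi=s$ and $\lambda=2ns$. The coefficients with $j=0$ and $0\le k\le n$ are visible, and they are nonzero multiples of $\Gamma(1+(2k+1)s)$. Their rank is at least $n+1$ by (5), which proves the lower bound.

For the upper bound, take

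$$\hat\theta=B\left[M_n+T^s\big(e^{-Q}-P_n(Q)\big)\right]. \tag{17}$$

Since $\Gamma(x+1)=x\Gamma(x)$, only the $n$ values $\Gamma(1+(2k+1)s)$, $0\le k<n$, are needed. The rate follows from (15), and this proves the proposition.

If a rejection loop is allowed, importance sampling attains the same rate without control variates. Regard $Q$ as a function of $(t,v)$, and put

$$h=e^{-t}t^se^{-Q},\qquad g=e^{-t}\left[t^sP_n(Q)+a^{-2ns}(1+t^2)^{n+1}\right].$$

By (15), $0\le g-h\le2a^{-2ns}e^{-t}(1+t^2)^{n+1}$. The integral $\kappa$ of $g$ needs the same $n$ calls, and it stays away from $0$ and $\infty$. Since $g\le Ce^{-t/2}$, rejection generates $g/\kappa$ in a bounded expected number of trials. The weight $\kappa h/g$ has variance at most $\kappa\int(g-h)^2/g$. On $t\le a$ we have $g\ge h\ge e^{-t-1}t^s$, so this part of the integral is $O(a^{-4ns})$. On $t>a$ the integrand is at most $g-h$, whose integral there is exponentially small.

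We turn to cones. For these, [10] proposes a sampling density that is exponential in the direction of the nearest point and normal across it. If that density is restricted to the cone, its normalizing constant is itself an integral. Our last result shows that, in general, no formula can avoid such an integral. Let

$$K=\{x\in R^3:x_1\ge(|x_2|^\beta+|x_3|^\beta)^{1/\beta}\},\qquad A=av+K,\qquad v=(1,b,0),\quad|b|<1.$$

Since $v'x\ge0$ on $K$, the point of $A$ nearest the origin is the apex $av$.

**Proposition 4:** *Let $\hat\theta$ be a formula for $P(Z\in av+K)$, with inputs $(a,b,\beta)$ and any number of calls. For almost all $(b,\beta)\in(-1,1)\times(1,\infty)$, its relative error almost surely has a limit in $(0,\infty]$ as $a\to\infty$, and $\liminf cv>0$.*

With $B=a^{-3}\phi_3(av)$, we have

$$\frac\theta B=\int_Ke^{-v'x-|x|^2/(2a^2)}\,dx\ \longrightarrow\ c_0(b,s)=\int_Ke^{-x_1-bx_2}\,dx. \tag{18}$$

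Integrating first along rays from the origin gives

$$c_0(b,s)=4s\int_0^1w^{s-1}(1-w)^s\left[(1+bw^s)^{-3}+(1-bw^s)^{-3}\right]dw.$$

Thus $c_0$ is analytic for $|b|<1$ and $s>0$, and it is tame on compact boxes. A beta integral gives

$$\frac{\partial^{2k}c_0}{\partial b^{2k}}(0,s)=\int_Kx_2^{2k}e^{-x_1}dx=\frac{4\,(2k+2)!}{2k+1}\cdot\frac{\Gamma(1+s)\,\Gamma(1+(2k+1)s)}{\Gamma(1+(2k+2)s)}. \tag{19}$$

Each function in (19) has a gamma factor that does not occur for smaller $k$. So (5) applies to those with $0\le k<r$, for any $r$. Setting $b=0$ cannot increase dimension, and hence $\tau_{m+2r}(c_0)\ge rm$. The rank of $c_0$ is therefore infinite. Now apply Proposition 1, with $\lambda=0$, on countably many relatively compact boxes that cover $(-1,1)\times(0,1)$. This proves Proposition 4.

Bounded relative error needs no calls here. In (18), sample $X$ from the density proportional to $e^{-(1-|b|)x_1}$ on $\{|x_2|,|x_3|\le x_1\}$, which takes three exponential and two uniform variates. The weight is at most $8(1-|b|)^{-3}$, so $cv$ is bounded. If the number $c_0(b,s)$ were supplied, the limiting weight could serve as a control variate, and we would get $cv=O(a^{-2})$. The obstruction is thus exactly one function of two variables.

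Proposition 1 gives no bound for the orthant $\{x\ge av\}$ under $N_p(0,\Sigma)$ when $\Sigma^{-1}v>0$. There the coefficients of Mills' ratio are rational in $v$ and $\Sigma$, so they have rank zero. This is consistent with the positive results of [4].

## 5 Appendix

**Proof of Lemma 1:** By the Main Theorem and Corollary 1 of [15], every set in the Pfaffian closure is a coordinate projection of a finite union of sets $\Omega\cap\Lambda$ of the following kind. The set $\Omega$ is semialgebraic. The set $\Lambda$ is a manifold in the Pfaffian closure with $T_z\Lambda=\Delta(z)$, where $\Delta$ is a $C^1$ semialgebraic distribution on a semialgebraic manifold. We may assume that this manifold contains $\Omega$.

Apply this to the graph of $F$. By induction on dimension, partition each $\Omega$ into finitely many semialgebraic analytic manifolds $N$ on which $\Delta\cap TN$ is an analytic distribution of constant dimension. By definable choice and cell decomposition ([7]), the map $x\mapsto(x,F(x))$ lifts, on some open box, to a $C^1$ map $\sigma$ into one of the sets $N\cap\Lambda$.

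The tangent vectors of $\sigma$ lie in $\Delta\cap TN$. So near a point $\sigma(x_0)$ of $N$, this distribution projects onto the $x$-space. Let $X_i$ be the shortest vector in it that projects to $\partial/\partial x_i$. Then $X_i$ is a semialgebraic analytic vector field near $\sigma(x_0)$.

By uniqueness for ordinary differential equations, a curve tangent to $\Delta$ that starts in $\Lambda$ stays in $\Lambda$ for a short time. Hence trajectories of $X_i$ that start in $N\cap\Lambda$ project locally into the graph of $F$. If $y$ is the coordinate that represents $F(x)$, induction on $k$ gives

$$\partial_{i_1}\cdots\partial_{i_k}F(x)=(X_{i_1}\cdots X_{i_k}y)(z)$$

at each $z\in N\cap\Lambda$ that is near $\sigma(x_0)$ and lies over $x$. Thus, near $x_0$, any finite list of derivatives of $F$ takes its values in a semialgebraic image of part of $N$. Therefore $\tau_m(F)\le\dim N$. ∎

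**Proof of Lemma 2:** Take finitely many of the functions, $y_1,\dots,y_r$. They are meromorphic, and $y_l(s+1)=y_l(s)+\rho_l(s)$ with $\rho_l$ rational. For a polynomial $P(s;Y)$ in $Y=(Y_1,\dots,Y_r)$ with coefficients rational in $s$, put $P^*(s;Y)=P(s+1;Y+\rho(s))$.

Suppose that the $y_l$ satisfy a nonzero relation. Choose one, $P$, with leading coefficient $1$ and with least leading monomial in a graded order. Then $P^*-P$ is a relation involving only smaller monomials, so $P^*=P$.

The operation $*$ commutes with each $\partial/\partial Y_l$. Differentiating $P$ suitably, we get a polynomial $L$ of degree exactly one with $L^*=L$. The function $L(s;y(s))$ has period $1$ and has no poles when $\operatorname{Re}s$ is large. It is therefore entire.

Among the functions that occur in $L$, take the largest $k$, and then the largest $i$ for that $k$. At $s=-N-1/k$, with $N$ a large integer, the corresponding term has a pole of order exactly $i$. The other terms with this $k$ have poles of lower order. The terms with $k'<k$ are regular there, because $1+k's$ is not an integer, and so is the rational term. Hence $L(s;y(s))$ has a pole, a contradiction. ∎

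**Proof of Proposition 1:** We first show that tame limits can be differentiated. Let $R(a,\xi)$ be tame and $C^1$ on $(a_0,\infty)\times O$, where $O$ is an open box, and suppose that $R\to0$ as $a\to\infty$ for each $\xi\in O$. Then

$$a\,\partial_aR\to0\ \text{ on }O,\qquad\partial_{\xi_i}R\to0\ \text{ on some smaller open box}. \tag{20}$$

Both limits exist by tameness. If the first were nonzero at some $\xi$, then $R(\cdot,\xi)$ would be unbounded. Suppose that the second vanishes identically on no box. Changing the sign of $R$ if necessary, it then exceeds some $\delta>0$ on a box. The threshold beyond which $\partial_{\xi_i}R>\delta$ is a tame function of $\xi$, so it is bounded on a smaller box. At two points of that box differing by $\eta>0$ in the $i$th coordinate only, the values of $R$ differ by at least $\delta\eta$ for all large $a$. This contradicts $R\to0$, and proves (20).

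Now let $H=\hat\theta/B$, let $M$ be the sum in (7), and put $R=a^\lambda(H-M)$. This is a tame function of $(a,\xi,u)$, where $u$ is the value of $U$. By (7),

$$a^\lambda\big(\hat\theta/\theta-1\big)=\frac{R+o(1)}{c_0+o(1)}.$$

It suffices to show that the tame set $\{(\xi,u):R\to0\}$ has empty interior. The facts about sections in Section 2 then give (8), and Fatou's lemma gives (9). Suppose, to the contrary, that $R\to0$ for some fixed $u$ and all $\xi$ in an open box $O$. We show that the visible coefficients have rank at most $n$.

We begin by counting the derivatives of $H$. Absorb the division by $B$ into $F_{n+1}$. The Pfaffian closure has analytic cell decomposition ([14]). So the domain of each $F_j$ splits into finitely many cells, on each of which $F_j$ is a coordinate projection followed by a closed-form analytic function $\tilde F_j$ on a connected open set. Fix these decompositions, and then fix $m$.

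After shrinking $O$, there is an $a_0$ such that the following hold on $(a_0,\infty)\times O$.

* The argument of each $F_j$ stays in one cell.
* The argument of each $\psi_j$ either is constant or stays in an open interval on which $\psi_j$ is $C^{m+J+1}$.

To see this, note that the possible cases partition the $(\xi,a)$-space into finitely many tame sets. Take a compatible cell decomposition with $a$ as the last coordinate, and use the top cell over an open cell in $O$. Its lower boundary is bounded above on a small box. If the argument of $\psi_j$ is constant, we replace $\psi_j$ by a constant function.

By the chain rule, the derivatives of $H$ in $(a,\xi)$ up to order $m+J$ are polynomials in two lists of functions. The first consists of derivatives of the $\tilde F_j$, evaluated at their arguments. By Lemma 1, its dimension is at most a constant $C_1$ that does not depend on $m$. The second consists of the $n(m+J+1)$ functions $\psi_j^{(i)}$, $0\le i\le m+J$, evaluated at their arguments. Hence

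$$\dim\{\partial^\gamma H:|\gamma|\le m+J\}\le n(m+J+1)+C_1. \tag{21}$$

Next we recover the coefficients from $H$. For each visible $c_k$, put

$$D_k=a^{\lambda_k}\prod_{j\ne k}(a\partial_a+\lambda_j),\qquad q_k=\prod_{j\ne k}(\lambda_j-\lambda_k).$$

Then $q_k$ is a nonzero polynomial in $\xi$, and $D_kM=q_kc_k$. Also,

$$D_k(H-M)=a^{\lambda_k-\lambda}\prod_{j\ne k}(a\partial_a+\lambda_j-\lambda)\,R\ \longrightarrow\ 0,$$

by the first part of (20) and because $\lambda_k\le\lambda$. Using the second part of (20) finitely many times, we obtain a box on which

$$\partial_\xi^\gamma D_kH\ \longrightarrow\ \partial_\xi^\gamma(q_kc_k)\qquad\text{for all }|\gamma|\le m\text{ and all visible }c_k. \tag{22}$$

The left sides of (22) are polynomials in the functions in (21) and in $\xi$, $a$, $\log a$ and the $a^{\lambda_k}$. So the right sides, together with $\xi$, have dimension at most $nm+C_2$, where $C_2$ does not depend on $m$. They are analytic on $\Xi$, and the field they generate contains all derivatives of the visible coefficients up to order $m$. Thus $\tau_m\le nm+C_2$ for every $m$, and the rank is at most $n$. This contradicts the hypothesis. ∎

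**Proof of (12):** Since $a\le Y+S$ and $Y\ge X_i$ for $i<p$, concavity gives

$$a^\beta-Y^\beta\le\beta Y^{\beta-1}S\le\beta\sum_{i<p}X_i^\beta.$$

So $W\le\exp(\beta\sum_{i<p}T_i)$. By (11), $|e_k(x)|\le Cx^{-k(1-\beta)}$ for $x\ge1$.

If $S\le a/2$, then $Y=a-S$ and $W=G(a-S)/G(a)$. By Taylor's theorem, the left side of (12) equals

$$|e_{n+1}(a-x)|\,S^{n+1}\,G(a-x)/G(a)$$

for some $x\in[0,S]$. This is at most $C(Sa^{\beta-1})^{n+1}W$, as required.

If $S>a/2$, then $Sa^{\beta-1}\ge1/2$. In this case $W$, and each term $|e_k(a)|S^k\le C(Sa^{\beta-1})^k$ with $k\le n$, is separately bounded by the right side of (12). ∎

## References

[1] Asmussen, S. and Kortschak, D. (2015) Error Rates and Improved Algorithms for Rare Event Simulation with Heavy Weibull Tails. *Methodol. Comput. Appl. Probab.* **17**, 441-461.

[2] Asmussen, S. and Kroese, D. (2006) Improved Algorithms for Rare Event Simulation with Heavy Tails. *Adv. Appl. Probab.* **38**, 545-558.

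[3] Bassamboo, A., Juneja, S. and Zeevi, A. (2007) On the Inefficiency of State-Independent Importance Sampling in the Presence of Heavy Tails. *Oper. Res. Lett.* **35**, 251-260.

[4] Botev, Z. (2017) The Normal Law under Linear Restrictions: Simulation and Estimation via Minimax Tilting. *J. Roy. Statist. Soc. B* **79**, 125-148.

[5] Chatterjee, S. and Diaconis, P. (2018) The Sample Size Required in Importance Sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

[6] Devroye, L. (1996) Random Variate Generation in One Line of Code. *Proc. 1996 Winter Simulation Conference*, 265-272.

[7] van den Dries, L. (1998) *Tame Topology and O-minimal Structures.* Cambridge University Press. Cambridge.

[8] van den Dries, L. and Speissegger, P. (2000) The Field of Reals with Multisummable Series and the Exponential Function. *Proc. London Math. Soc.* **81**, 513-565.

[9] Hardouin, C. and Singer, M. (2008) Differential Galois Theory of Linear Difference Equations. *Math. Ann.* **342**, 333-377.

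[10] Iyengar, S. (1991) Importance Sampling for Tail Probabilities. Stanford University Department of Statistics Tech. Report 440.

[11] Kolchin, E. (1973) *Differential Algebra and Algebraic Groups.* Academic Press. New York.

[12] L'Ecuyer, P., Blanchet, J., Tuffin, B. and Glynn, P. (2010) Asymptotic Robustness of Estimators in Rare-Event Simulation. *ACM Trans. Model. Comput. Simul.* **20**, Article 6.

[13] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026) Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events. arXiv:2610.27434.

[14] Lion, J.-M. and Speissegger, P. (2000) Analytic Stratification in the Pfaffian Closure of an O-minimal Structure. *Duke Math. J.* **103**, 215-231.

[15] Lion, J.-M. and Speissegger, P. (2010) The Theorem of the Complement for Nested Sub-Pfaffian Sets. *Duke Math. J.* **155**, 35-90. arXiv:math/0602196.

[16] Ostrowski, A. (1920) Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* **8**, 241-298.

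[17] Speissegger, P. (1999) The Pfaffian Closure of an O-minimal Structure. *J. Reine Angew. Math.* **508**, 189-211.

[18] Wang, Q., Katsevich, A. and Tong, S. (2026) Geometry-Informed Importance Sampling for Rare Events. arXiv:2610.27442.

**Key words:** Importance sampling, Vanishing relative error, Mills' ratio, Lower bounds.

**Abstract:** We study estimators of tail probabilities given by one formula in the threshold $a$, the parameters and uniform variates. Closed-form operations are free, and $n$ calls to tame functions of one variable are allowed. For the normal probability of $\{x_1\ge a+|x_2|^\beta\}$, $\beta>1$, the best order of the coefficient of variation is $a^{-2n/\beta}$. For Weibull sums with shape $\beta<1$, it is $a^{-(n+1)(1-\beta)}$. For each formula, these lower bounds hold for all but finitely many $\beta$. For a family of translated convex cones in three dimensions, every such formula fails to have vanishing relative error at almost all parameter values.
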